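# Blinding the Algebraic Observer: Semiglobal Stabilization of a Self-Sensing Active Magnetic Bearing by Linear Current Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algebraic flux observer of Zarina, Martyukhova, Bobtsov and Ortega for a self-sensing magnetic bearing receives no information when its regressor vanishes. We ask what the rotor does on those motions. It levitates: if both currents are nonzero, the rotor is repelled from both pole faces, and no locally integrable load causes touchdown. From this fact we build a proper, sixth-order, *linear time-invariant* feedback of the currents for the standard model, which has no magnetic saturation and no voltage limit. Suppose the resistance is known, and prescribe positive steady-state currents. For any compact set of parameters, constant loads and initial states in the air gap, one such controller, suitably initialized, avoids touchdown and gives exponential convergence to a stable equilibrium. No observer, probing signal or excitation assumption is used. With a large enough bias current, only a bound on the resistance is needed. We also prove that no proper linear time-invariant controller can handle all initial velocities or all loads.

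**Keywords:** self-sensing magnetic bearings | algebraic observers | semiglobal stabilization

## 1 Introduction

A self-sensing active magnetic bearing (AMB) must hold its rotor using only the voltages and currents of its coils. The plant is nonlinear, unstable and non-minimum phase. Moreover, if the load is unknown, the position of a rotor at rest cannot be inferred from these signals.

Vischer and Bleuler [2] showed that the linearized bearing can be stabilized by linear feedback of the currents, and such controllers were analyzed in [3]. For the nonlinear bearing these are local results. Their robustness, and the benefit of a switching ripple, are discussed in [4].

Work on a larger operating range has concentrated on observers. In [5], an observer that converges globally under an excitation condition is combined with a state feedback. Closed-loop convergence is left unproved, even locally, and the authors note that the condition will hardly hold in regulation [5, Section 3.5]. For the levitated ball, the observer of [6] uses signal injection and converges to a residual set, assuming bounded trajectories. The algebraic observer of [1] requires a determinant $\Delta$ to be nonzero, and its asymptotic version requires $\Delta\notin\mathcal L_2$. The more recent algebraic observers of [7], which are also applied to the AMB, require excitation over an interval.

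In this paper we study the worst case for the observer of [1]: the motions on which its whole regressor vanishes. We call them *blind*. They turn out to be oscillations in a potential well with infinitely high walls at the two pole faces. Furthermore, they are enforced by a linear relation between voltage and current.

Our main result is that a proper approximation of this relation, with damping and a slow outer loop, stabilizes the nonlinear model semiglobally. To our knowledge, semiglobal stabilization of this bearing from its currents has not been reported before, with linear or nonlinear control.

Several ingredients are borrowed. Shaping an energy through an invariant shared by plant and controller is the method of [8]. Series and negative capacitors play a related role in electrostatic actuators [9, 10]. High-gain approximation of output derivatives is standard in semiglobal output feedback [11, 12], and the time-scale arguments are classical [13].

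Section 2 states the problem and Section 3 the results. Section 4 gives a tuning example and Section 5 concludes. Two perturbation lemmata are in Appendix A, and the proofs are in Appendices B–D.

**Notation.** $|\cdot|$ is the Euclidean norm, $\mathbb R_+:=(0,\infty)$, $\mathbf 1:=\operatorname{col}(1,1)$ and $S:=\begin{bmatrix}0&1\\1&0\end{bmatrix}$. With $p:=d/dt$, $\mathcal F$ is the linear time-invariant (LTI) filter $\lambda/(p+\lambda)$, $\lambda>0$. The positive constants $c,C$ may change from line to line.

## 2 Problem Formulation

### 2.1 Mathematical model

We use the model of [1], with the external force $f_e$ restored:

$$
N\dot\phi=u-Ry,\qquad m\ddot q=\frac N{c_1}(\phi_1^2-\phi_2^2)+f_e,\qquad y_{1,2}=\frac2{c_1}(c_2\mp q)\phi_{1,2}.
$$

Here $\phi,u,y\in\mathbb R^2$ are the fluxes, voltages and currents, and $|q|<c_2$. Define

$$
x:=\frac q{c_2},\quad \psi:=\frac{2c_2}{c_1}\phi,\quad \ell:=\frac{Nc_1}{4c_2},\quad \mu:=\frac{mc_2^2}{\ell},\quad g:=\frac{c_2f_e}{\ell}.
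$$

The model becomes

$$
2\ell\dot\psi=u-Ry,\qquad \mu\ddot x=\psi_1^2-\psi_2^2+g,\qquad y_1=(1-x)\psi_1,\quad y_2=(1+x)\psi_2. \tag{1}
$$

*Touchdown* means that $|x|$ reaches $1$. The constant $\ell$ is the infimum of the inductance of a coil over the air gap.

For a constant load $g$ and currents $y_\star\in\mathbb R_+^2$, there is exactly one equilibrium. Its position $x_\star\in(-1,1)$ solves

$$
\frac{y_{\star2}^2}{(1+x_\star)^2}-\frac{y_{\star1}^2}{(1-x_\star)^2}=g, \tag{2}
$$

whose left side decreases from $+\infty$ to $-\infty$ with nonzero derivative.

### 2.2 Formulation of the blind levitation problem

The observer of [1] rests on the regression $w_7=w_3\phi_1+w_4\phi_2$, with regressor

$$
w:=\operatorname{col}(w_4,w_3)=\mathcal F[y]-y+\frac{4c_2}{c_1\lambda}\mathcal F[\dot\phi]
$$

and determinant $\Delta=w_3\mathcal F[w_4]-w_4\mathcal F[w_3]$. (We take $w_4$ from Appendix B.1 of [1]; its equation (5b) has a sign misprint.) Applying $p+\lambda$ gives

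$$
\dot w=-\lambda w+\dot a,\qquad a:=2\psi-y=\operatorname{col}\big((1+x)\psi_1,\ (1-x)\psi_2\big). \tag{3}
$$

A motion is *blind* if $w$ vanishes up to the filter transient, that is, if $a$ is constant.

Our first objective is to describe the blind motions. The second is to use them to stabilize (1) with a controller

$$
\dot\xi=\Phi(\xi,y),\qquad u=\Upsilon(\xi,y), \tag{4}
$$

where $\Phi,\Upsilon$ are $C^1$ on $\mathbb R^{n_\xi}\times\mathbb R^2$ and the designer chooses $\xi(0)$.

## 3 Main Results

**Proposition 1.** Consider the system (1).

**C1** A motion is blind if and only if

$$
u=Ry+\ell\dot y. \tag{5}
$$

On such a motion,

$$
\mu\ddot x=\frac{a_1^2}{(1+x)^2}-\frac{a_2^2}{(1-x)^2}+g. \tag{6}
$$

**C2** For every initial state with $y_1(0)y_2(0)\ne0$ and every locally integrable load $g(t)$, the blind motion exists for all $t\ge0$ without touchdown. If $g$ is constant, it is an equilibrium or a periodic orbit.

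**C3** No other law $u=Ry+k\dot y$ has this property. If $k<\ell$, a sufficiently fast rotor touches down. If $k>\ell$, the loop is ill-posed at a point inside the gap.

The law (5) differentiates the currents, provides no damping and leaves $a$ unregulated. The following LTI controller, which is of the form (4), corrects all three defects:

$$
\begin{aligned}
u&=\hat Ry+k\big[\alpha(y-\zeta)-\beta(\eta+\delta y)+\kappa S(b-y)\big],\\
\dot\zeta&=\alpha(y-\zeta),&\zeta(0)&=-B\mathbf 1,\\
\dot\eta&=-\beta(\eta+\delta y),&\eta(0)&=0,\\
\dot b&=\kappa\nu(y_\star-b),&b(0)&=B\mathbf 1.
\end{aligned}\tag{7}
$$

The first term in the bracket approximates $\dot y$, and the second injects damping. The third slowly feeds the current error of each coil to the *other* coil.

**Proposition 2.** Let $\mathcal K$ be any compact set of data

$$
\big(\ell,\mu,g,\psi(0),x(0),\dot x(0)\big)\in\mathbb R_+^2\times\mathbb R\times\mathbb R^2\times(-1,1)\times\mathbb R,
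$$

and fix $0<k\le\min_{\mathcal K}\ell$.

**C4** Let the load be constant and $\hat R=R$. For any $y_\star\in\mathbb R_+^2$ and $\beta>0$, there exist $\delta\in(0,1)$ and $B,\nu,\kappa,\alpha>0$ such that, for all data in $\mathcal K$:

- the equilibrium of (1), (7) with $y=y_\star$ is exponentially stable;
- the solution converges to it exponentially;
- $\sup_{t\ge0}|x(t)|<1$.

The last two properties are uniform on $\mathcal K$.

**C5** Let the resistance and the load be unknown measurable functions with $0\le R(t)\le\bar R$ and $|g(t)|\le\bar g$. For every sufficiently large $\sigma$ there is a controller (7) with $\hat R=0$ and $y_\star=\sigma\mathbf 1$ that avoids touchdown and ensures

$$
|x(t)|\le Ce^{-c\sigma t}+\frac C\sigma,\qquad t\ge0,
$$

for all such $R,g$ and all parameters and initial states from $\mathcal K$. The constants do not depend on $\sigma$. If $R$ and $g$ are constant, the solution converges to an exponentially stable equilibrium.

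**C6** Consider $n$ opposed pairs, each with the electrical equations of (1) and known $\ell_j,R_j$, acting on a rigid rotor:

$$
M\ddot x+G\dot x=\operatorname{col}\Big(\ell_j\big[(\psi^j_1)^2-(\psi^j_2)^2+g_j\big]\Big),\qquad M=M^\top>0,\quad G=-G^\top.
$$

Let the constants $(M,G,g)$ and the initial state range over any compact set with $|x_j(0)|<1$. Then C4 holds with one copy of (7) per axis, using $k=\ell_j$ and $\hat R=R_j$.

By (2), equal currents center the unloaded rotor of [1]. If the load is known, any position in the gap can be assigned through $y_\star$. The next result shows that three restrictions in C4 are unavoidable.

**Proposition 3.** Fix $\ell,\mu,R$ and any controller (4), and let the load be constant.

**C7** For any $g,\psi(0),x(0),\xi(0)$, a sufficiently large initial velocity causes touchdown.

**C8** If $\Phi,\Upsilon$ are affine, the loads for which the closed loop has an exponentially stable equilibrium form a bounded set.

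**C9** There are at most countably many loads for which the closed loop has an exponentially stable equilibrium with $x=0$.

Claim C9 is a nonlinear counterpart of the load-dependent offset familiar from linear self-sensing [2].

Two observations relate these results to [1]. First, in C4 the signal $\dot a$ decays exponentially, so $\Delta\in\mathcal L_2$ by (3). The rotor is therefore stabilized along trajectories that all violate the convergence condition of [1].

Second, adding $\ell v$ to (5) gives $\dot a=v$, which makes the regressor assignable. For $v=A\operatorname{col}(\cos\omega t,\sin\omega t)$, the steady-state determinant is $\Delta=A^2\lambda\omega/(\lambda^2+\omega^2)^2$, regardless of the motion of the rotor.

## 4 A Tuning Example

The proof selects the gains in the order $\delta,B,\nu,\kappa,\alpha$, without formulas for their thresholds. The following calculation shows that moderate values suffice for local stability.

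Take $k=\ell$, $\hat R=R$, $g=0$ and $y_\star=i_0\mathbf 1$. The linearized plant satisfies

$$
y_1-y_2=\Big(1-\frac{\omega_0^2}{p^2}\Big)(\psi_1-\psi_2),\qquad \omega_0:=\frac{2i_0}{\sqrt\mu},
$$

which displays the unstable zero $\omega_0$. Choose $\alpha=10\omega_0$, $\beta=\omega_0$, $\kappa=\omega_0/20$ and $\delta=1/2$. With $s=p/\omega_0$, the characteristic polynomials of the common and differential modes are

$$
40s^3+251s^2+311s+10,\qquad 40s^5+249s^4+289s^3+181s^2+111s+10.
$$

The first is Hurwitz because $251\cdot311>400$. The second is Hurwitz because its first Routh column is approximately $(40,\,249,\,259.9,\,76.2,\,75.3,\,10)$.

## 5 Conclusions and Future Work

The motions that give the observer of [1] no information are motions of stable levitation. Steering the bearing close to them yields semiglobal stabilization by linear feedback of the currents.

These are results for the ideal model (1). A large set $\mathcal K$ may require large transient fluxes and voltages, a large $\alpha$ amplifies noise, and the sensitivity limitations discussed in [4] still apply to the linearized loop. We have not tested the controller in simulations or experiments. Open problems include:

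- explicit gains for a given set $\mathcal K$;
- the attainable region under voltage limits and magnetic saturation;
- the largest tolerable uncertainty in $R$ at a prescribed bias current.

## Appendix A: Two Perturbation Lemmata

These are versions of classical results [13, Chapters 9 and 11]. We include proofs because we need uniformity in the parameters.

Let $\dot X=F(X,\pi)$ be smooth on an open set $\Omega$, with a smooth family of equilibria $X_\star(\pi)$. A pair $(X_0,\pi)$ is *captured* if the Jacobian at $X_\star(\pi)$ is Hurwitz, and the solution from $X_0$ stays in $\Omega$ and tends to $X_\star(\pi)$.

**Lemma 1.** The captured pairs form an open set. For any compact set $\mathcal C$ of them, there exist a compact $\Omega_0\subset\Omega$ and $c,C,\epsilon_0>0$ with the following property. If $|d|\le\epsilon\le\epsilon_0$ on $\Omega_0$, every solution of $\dot X=F(X,\pi)+d(t,X)$ starting within $\epsilon_0$ of $\mathcal C$ stays in $\Omega_0$ and satisfies

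$$
|X(t)-X_\star(\pi)|\le Ce^{-ct}+C\epsilon.
$$

*Proof.* Fix a captured pair and put $\tilde X:=X-X_\star(\pi)$. The Lyapunov equation of its Jacobian gives a positive definite quadratic form $V(\tilde X)$ with $\dot V\le-|\tilde X|^2+C\epsilon|\tilde X|$ on a small sublevel set, for all nearby $\pi$. This set is forward invariant for small $\epsilon$. The nominal solution enters its interior in finite time. By Gronwall's inequality, so do the solutions with nearby data and small $\epsilon$. This proves both claims near the pair, and a finite cover of $\mathcal C$ completes the proof. ∎

**Lemma 2.** Consider the smooth system

$$
\dot X=F_0(X,Z,\pi)+\epsilon F_1(X,Z,\pi),\qquad \dot Z=\epsilon F_2(X,Z,\pi).
$$

Assume that:

- the *fast system* $\dot X=F_0$, with $Z$ frozen, has a smooth equilibrium $\chi(Z,\pi)$ with Hurwitz Jacobian for all $(Z,\pi)$ in an open set $D$;
- the *slow system* $Z'=F_2(\chi,Z,\pi)$ on $D$ has a smooth equilibrium $Z_\star(\pi)$;
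- $F_1$ vanishes at $(\chi(Z_\star,\pi),Z_\star,\pi)$.

Let $\mathcal C$ be a compact set of triples $(X_0,Z_0,\pi)$ such that the fast system at $Z=Z_0$ captures $X_0$, and the slow system captures $Z_0$. Then the full system captures all of $\mathcal C$ for every sufficiently small $\epsilon>0$.

*Proof.* By compactness it suffices to treat a neighborhood of one triple. Put $Y:=X-\chi(Z,\pi)$ and $\tilde Z:=Z-Z_\star(\pi)$, so that

$$
\dot Y=F_0(\chi+Y,Z,\pi)+\epsilon(F_1-\partial_Z\chi\,F_2).
$$

Near the equilibrium, $F_1$ and $F_2$ are $O(|Y|+|\tilde Z|)$. Let $V$ be the sum of suitably scaled quadratic Lyapunov functions for the fast and slow Jacobians. On a small sublevel set $\mathcal N$, independent of $\epsilon$,

$$
\dot V\le-|Y|^2-\epsilon|\tilde Z|^2+C\epsilon|Y|(|Y|+|\tilde Z|)\le-\frac\epsilon2(|Y|^2+|\tilde Z|^2)
$$

for small $\epsilon$ and nearby $\pi$. Hence $\mathcal N$ is captured.

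It remains to reach $\mathcal N$. Let $\bar Z$ be the slow solution of the chosen triple, and take $T$ such that $(Y,Z)=(0,\bar Z(T))$ is interior to $\mathcal N$. Fix a compact tube in $D$ around $\bar Z([0,T])$. On this tube the Lyapunov equation of the fast Jacobian gives a smooth, uniformly positive definite form $W=Y^\top P(Z,\pi)Y$. For some $W_0>0$ it satisfies $\dot W\le-|Y|^2+C\epsilon$ whenever $W\le W_0$.

The fast solution has $W<W_0$ at some fixed time. By continuous dependence, so do the full solutions with nearby data and small $\epsilon$. Thus $|Y(t)|\le C(e^{-ct}+\sqrt\epsilon)$ while $Z$ remains in the tube. Gronwall's inequality then gives

$$
|Z(t)-\bar Z(\epsilon t)|\le C(\sqrt\epsilon+d_0),\qquad t\le T/\epsilon,
$$

where $d_0$ is the distance of the data from the chosen triple. For small $\epsilon$ and $d_0$, the solution therefore stays in the tube and lies in $\mathcal N$ at time $T/\epsilon$. ∎

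## Appendix B: Proof of Proposition 1

**Proof of claim C1.** By (1) and (3), $\ell\dot a=u-Ry-\ell\dot y$. Substituting $\psi_{1,2}=a_{1,2}/(1\pm x)$ in (1) gives (6).

**Proof of claim C2.** We have $a_1a_2=y_1y_2\ne0$. Define

$$
E_0:=\frac\mu2\dot x^2+\frac{a_1^2}{1+x}+\frac{a_2^2}{1-x}.
$$

Then $\dot E_0=g\dot x$, so $\big|\frac d{dt}\sqrt{E_0}\big|\le|g|/\sqrt{2\mu}$. Hence $E_0$ is bounded on bounded time intervals, which excludes touchdown and finite escape. For constant $g$, the potential of (6) is strictly convex and tends to $+\infty$ at $x=\pm1$. Every nonconstant orbit is therefore periodic.

**Proof of claim C3.** The law keeps $[2\ell-k(1\mp x)]\psi_{1,2}$ constant. If $k<\ell$, both brackets are positive on $[-1,1]$. The force then has a bound independent of $\dot x(0)$, so a fast rotor crosses the gap. If $k>\ell$, the first bracket, which is the coefficient of $\dot\psi_1$ in the closed loop, vanishes at $x=1-2\ell/k\in(-1,1)$. ∎

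## Appendix C: Proof of Proposition 2

### C.1 Proof of claim C4

Put $H:=2\ell/k$, $\rho:=H-1\ge1$ and $\pi:=(\mu,\rho,g)$. Replace $(\psi,\zeta)$ by

$$
\theta:=H\psi-\zeta-\eta,\qquad e:=y-\zeta.
$$

Since $H\psi-y=\theta+\eta-e$, the fluxes are recovered from

$$
\psi_1=\frac{\theta_1+\eta_1-e_1}{\rho+x},\qquad \psi_2=\frac{\theta_2+\eta_2-e_2}{\rho-x}.
$$

All maps are smooth on $|x|<\min\{1,\rho\}$, so the value $\rho=1$ needs no separate treatment. The closed loop is

$$
\mu\ddot x=\psi_1^2-\psi_2^2+g,\qquad \dot\eta=-\beta(\eta+\delta y), \tag{8}
$$

$$
\dot\theta=\kappa S(b-y),\qquad \dot b=\kappa\nu(y_\star-b), \tag{9}
$$

$$
\dot e_{1,2}=-\alpha\frac{\rho\pm x}{H}e_{1,2}+\frac{1\mp x}{H}(\dot\theta_{1,2}+\dot\eta_{1,2})\mp\psi_{1,2}\dot x. \tag{10}
$$

Equation (10) follows from $H\dot\psi=\alpha e+\dot\theta+\dot\eta$ and $\dot e=\dot y-\alpha e$. The initial values $\theta(0)=B\mathbf 1+H\psi(0)$ and $e(0)=B\mathbf 1+y(0)$ do not depend on $\nu,\kappa,\alpha$.

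**Step 1: the damped well.** Consider (8) with $e=0$, a frozen $\theta\in\mathbb R_+^2$ and $0<\delta<1$. In this proof we write $a:=\theta+\eta=H\psi-y$, which agrees with (3) when $k=\ell$. Define

$$
U(x,\eta):=\frac{a_1^2}{\rho+x}+\frac{a_2^2}{\rho-x}-gx+\frac1H\Big(\frac{|\eta|^2}{\delta}-|a|^2+|\theta|^2\Big),\qquad E:=\frac\mu2\dot x^2+U.
$$

We have $\partial_xU=\psi_2^2-\psi_1^2-g$ and $\nabla_\eta U=\frac2{H\delta}(\eta+\delta y)$. Therefore

$$
\dot E=-\frac{2}{H\delta\beta}|\dot\eta|^2. \tag{11}
$$

At an equilibrium $\eta=-\delta y$, so $\theta=H\psi-(1-\delta)y$. The equilibrium equations are thus

$$
\theta_i=h_i\psi_i,\qquad \psi_2^2-\psi_1^2=g,\qquad h_{1,2}:=H-(1-\delta)(1\mp x)\in(0,H). \tag{12}
$$

The function $\theta_2^2/h_2^2-\theta_1^2/h_1^2$ has positive derivative in $x$. Hence there is at most one equilibrium. The set $D$ of pairs $(\theta,\pi)$ for which it exists is open, and it depends smoothly on $(\theta,\pi)\in D$.

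The Hessian of $U$ at this equilibrium is the quadratic form

$$
\frac{2(\tilde\eta_1-\psi_1\tilde x)^2}{\rho+x}+\frac{2(\tilde\eta_2+\psi_2\tilde x)^2}{\rho-x}+\frac{2(1-\delta)}{H\delta}|\tilde\eta|^2,
$$

which is positive definite. The linearized system satisfies (11) with $E$ replaced by its quadratic part. If $\dot{\tilde\eta}\equiv0$, then $\tilde y$ is constant. So is $\tilde x$, because

$$
\frac{\partial y_1}{\partial x}=-\frac{Ha_1}{(\rho+x)^2}\ne0. \tag{13}
$$

The solution is then a critical point of the quadratic part, hence zero. By LaSalle's principle, the Jacobian is Hurwitz everywhere on $D$.

**Step 2: trapping the rotor.** Choose $r<r'<1$ with $|x(0)|\le r$ on $\mathcal K$. Let $U_0(x):=2\rho/(\rho^2-x^2)$, and take $c_0>0$ such that $U_0(r')-U_0(r)\ge2c_0$ on $\mathcal K$.

First let $\theta=\mathbf 1$ and $g=0$. Then $U(x,0)=U_0(x)$. Expanding in $\eta$ gives, for $|x|\le r'$,

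$$
U(x,\eta)\ge U_0(x)-\frac{3|\eta|}{1-r'}+\frac{1-\delta}{H\delta}|\eta|^2. \tag{14}
$$

Fix $\delta$ so small that, on $\mathcal K$, the sum of the last two terms is at least $-c_0$ for all $\eta$, and at least $U_0(r)+c_0$ for $|\eta|=1/2$. Then $U\ge U_0(r)+c_0$ on the boundary of $Q_1$, where

$$
Q_B:=\{(x,\eta):|x|\le r',\ |\eta|\le B/2\}.
$$

The substitution $(\theta,\eta,\dot x,g)\mapsto(B\theta,B\eta,B\dot x,B^2g)$ multiplies $E$ by $B^2$. As $B\to\infty$,

$$
\theta(0)/B\to\mathbf 1,\qquad \dot x(0)/B\to0,\qquad g/B^2\to0, \tag{15}
$$

uniformly on $\mathcal K$. Hence, for $\theta=\theta(0)$ and all large $B$,

$$
E(0)<B^2\big(U_0(r)+c_0/2\big)<\min_{\partial Q_B}U,\qquad a_1,a_2\ge B/4\ \text{ on }Q_B.
$$

By (11), the solution stays in $Q_B$ with bounded velocity. By (13), any solution in $Q_B$ with $\dot\eta\equiv0$ has constant $x$ and is an equilibrium. LaSalle's principle now shows that an equilibrium exists and attracts the solution. Thus $(\theta(0),\pi)\in D$, and the system of Step 1 captures $(x(0),\dot x(0),0)$.

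**Step 3: the outer loop.** Let $\bar y(\theta)$ be the current at the equilibrium (12). For a frozen $b\in\mathbb R_+^2$, consider on $D$ the system

$$
\theta'=S\big(b-\bar y(\theta)\big). \tag{16}
$$

By (2) and (12), it has a unique equilibrium, which is smooth in $(b,\pi)$.

To find the Jacobian, differentiate (12) at fixed $\pi$. The force balance gives $d\psi=S\psi\,ds$ for a scalar $ds$. Then

$$
d\theta_1=h_1\psi_2\,ds+(1-\delta)\psi_1\,dx,\qquad d\theta_2=h_2\psi_1\,ds-(1-\delta)\psi_2\,dx.
$$

Hence $(S\psi)^\top d\theta=\Gamma\,ds$, where $\Gamma:=h_1\psi_2^2+h_2\psi_1^2\in(0,H|\psi|^2)$. Since $(1-\delta)\bar y=H\psi-\theta$,

$$
(1-\delta)\frac{\partial\bar y}{\partial\theta}=\frac H\Gamma(S\psi)(S\psi)^\top-I_2.
$$

The Jacobian $J=-S\,\partial\bar y/\partial\theta$ of (16) therefore satisfies

$$
\operatorname{tr}J=-\frac{2H\psi_1\psi_2}{(1-\delta)\Gamma}<0,\qquad \det J=\frac{H|\psi|^2-\Gamma}{(1-\delta)^2\Gamma}>0.
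$$

It is Hurwitz for every load and all positive currents. This is the reason for crossing the coils: $\partial\bar y/\partial\theta$ itself has eigenvalues of both signs.

For $g=0$ and $b=\mathbf 1$, the ray $\theta=\vartheta\mathbf 1$, $\vartheta>0$, lies in $D$ and is forward invariant. On it $x=0$ and $\vartheta'=1-\vartheta/(\rho+\delta)$, so $\theta=\mathbf 1$ is captured. System (16) is invariant under $(\theta,b,g)\mapsto(B\theta,Bb,B^2g)$. By (15) and Lemma 1, for all large $B$, system (16) with $b=B\mathbf 1$ captures $\theta(0)$ for all data in $\mathcal K$.

Fix $B$ large enough for this and for Step 2. The closed-loop initial states now form a fixed compact set.

**Step 4: the remaining gains.** We apply Lemma 2 three times. Each application supplies the slow system for the next.

1. Take (16) together with $b'=\nu(y_\star-b)$, with $X=\theta$, $Z=b$, $\epsilon=\nu$ and $F_1=0$. Step 3 treats the fast system. The slow system moves $b$ along a segment in $\mathbb R_+^2$ to $y_\star$. Hence $(\theta(0),B\mathbf 1)$ is captured for small $\nu$. Fix such a $\nu$.

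2. Take (8) and (9) with $e=0$, with $X=(x,\dot x,\eta)$, $Z=(\theta,b)$, $\epsilon=\kappa$ and $F_1=0$. Steps 1 and 2 treat the fast system. Hence the initial states are captured for small $\kappa$. Fix such a $\kappa$.

3. Take (8)–(10) in the time $\alpha t$, with $X=e$, $Z=(x,\dot x,\eta,\theta,b)$ and $\epsilon=1/\alpha$. The fast system $e_{1,2}'=-(\rho\pm x)e_{1,2}/H$ is linear and Hurwitz. The last two terms of (10) form $F_1$, which is independent of $\alpha$ and vanishes at the equilibrium. Hence the closed loop captures all data in $\mathcal K$ for large $\alpha$.

Lemma 1 with $d=0$ gives uniform exponential convergence. It also confines the solutions to a compact subset of $\{|x|<1\}$. ∎

### C.2 Proof of claim C5

Let $\mathcal K_0$ be obtained from $\mathcal K$ by setting $g,\psi(0),\dot x(0)$ to zero. Apply C4 to $\mathcal K_0$ with $R=\hat R=0$ and $y_\star=\mathbf 1$, and call the result the nominal loop. Now multiply $\alpha,\beta,\kappa,B,y_\star$ by $\sigma$, keeping $k,\delta,\nu$ fixed.

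In the actual closed loop, use the time $\sigma t$ and divide $\psi,y,\zeta,\eta,b$ by $\sigma$. We recover the nominal loop, with resistance $R/\sigma$, load $g/\sigma^2$, initial flux $\psi(0)/\sigma$ and initial velocity $\dot x(0)/\sigma$. These perturbations are $O(1/\sigma)$ on compact sets. Lemma 1 excludes touchdown and gives the stated bound.

If $R$ and $g$ are constant, regard $R/\sigma$ and $g/\sigma^2$ as small parameters. The equilibrium persists by the implicit function theorem, and capture persists by the openness in Lemma 1. ∎

### C.3 Proof of claim C6

Here $\rho=1$ on every axis. Let $U_j$ be the function $U$ of axis $j$, and use

$$
E=\tfrac12\dot x^\top M\dot x+\sum_j\ell_jU_j.
$$

Since $G$ is skew-symmetric, $\dot E=-\sum_j\ell_j|\dot\eta^j|^2/(\delta\beta)$. The equilibrium equations decouple by axes, so Steps 1, 3 and 4 carry over.

In Step 2, $U_0(x)=2/(1-x^2)$ is now unbounded. We can therefore choose $r'<1$ with

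$$
\ell_j\big(U_0(r')-1\big)>U_0(r)\sum_i\ell_i\qquad\text{for every }j.
$$

Let $\theta^j=\mathbf 1$ and $g=0$. By (14), a small $\delta$ gives $U_j\ge U_0(x_j)-1>0$ on $Q_1$, and $U_j\ge U_0(r')-1$ on $\partial Q_1$. On the boundary of $Q_1^n$, the total potential then strictly exceeds $U_0(r)\sum_i\ell_i$, which bounds its initial value. The scaling and LaSalle arguments of Step 2 now apply unchanged. ∎

## Appendix D: Proof of Proposition 3

**Proof of claim C7.** While $|x|<1$ and $(\psi,\xi)$ is within distance one of its initial value, $|(\dot\psi,\dot\xi)|$ and $|\ddot x|$ are bounded by a constant $C$ independent of $\dot x(0)$. Without touchdown, these bounds hold on $[0,1/C]$. They give $x(1/C)\ge-1+(\dot x(0)-\tfrac12)/C$, which exceeds $1$ for large $\dot x(0)$.

**Proof of claim C8.** Every equilibrium satisfies

$$
\frac{\Upsilon(\xi,y)-Ry}{2\ell}=0,\qquad \Phi(\xi,y)=0. \tag{17}
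$$

These equations do not involve the load. Let $K$ be their Jacobian with respect to $(y,\xi)$, and put $\Lambda:=\operatorname{diag}(1-x,1+x)$ and $\gamma:=\operatorname{col}(-\psi_1,\psi_2)$. The linearized closed loop is

$$
\begin{bmatrix}\dot{\tilde\psi}\\ \dot{\tilde\xi}\end{bmatrix}=K\begin{bmatrix}\Lambda\tilde\psi+\gamma\tilde x\\ \tilde\xi\end{bmatrix},\qquad \dot{\tilde x}=\tilde v,\qquad \dot{\tilde v}=-\frac2\mu\gamma^\top\tilde\psi.
$$

Its matrix $A$ satisfies

$$
|\det A|=\frac2\mu|\det K|\,\big[(1+x)\psi_1^2+(1-x)\psi_2^2\big]. \tag{18}
$$

Exponential stability means that $A$ is Hurwitz, and so it implies $\det K\ne0$.

For an affine controller $K$ is constant, so (17) fixes the same $y$ for all loads. If $g\to+\infty$, then $\psi_2^2\ge g\to\infty$ and $1+x=y_2/\psi_2\to0$. Hence (18) tends to infinity. The case $g\to-\infty$ is symmetric.

On the other hand, the entries of $A$ containing $\gamma$ are off the diagonal, and the entries in the transposed positions are zero. Thus $\operatorname{tr}A$ and $\operatorname{tr}A^2$ are bounded independently of $g$. If $A$ is Hurwitz, its eigenvalues $s_i$ satisfy

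$$
\sum_i|s_i|^2=2\sum_i(\operatorname{Re}s_i)^2-\operatorname{tr}A^2\le2(\operatorname{tr}A)^2-\operatorname{tr}A^2.
$$

This bounds $|\det A|$, so $A$ cannot be Hurwitz for large $|g|$.

**Proof of claim C9.** Formula (18) holds for every controller (4). An exponentially stable equilibrium therefore gives an isolated solution $(y,\xi)$ of (17). There are at most countably many such solutions, and each is compatible with $x=0$ only for the load $g=y_2^2-y_1^2$. ∎
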